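# Spectral risk measures: optimal quadrature for finite-dimensional decisions

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how accurately a spectral risk objective in $d$ decision variables can be approximated, uniformly in the decision, by a mixture of $N$ average values-at-risk chosen for the given random cost. The cost is assumed Lipschitz from a cube into $L^p$, $1<p\le\infty$. The mixing measure is assumed to satisfy a tail condition and to have a density component bounded below on some interval. For $p\ne d$, the worst-case error is of exact order $N^{-2-\theta}$, where
$$\theta=\Big(\frac1d-\frac1p\Big)_+\min\Big\{1,\frac{p}{2(p-1)}\Big\}.$$
For $p=d$, this holds up to a logarithm. Rules that ignore the cost have order $N^{-2}$, so knowing the cost improves the exponent precisely when $p>d$. For $p=\infty$, the order is $N^{-2-1/(2d)}$, and affine costs are already extremal. Under a bound on the slopes of the quantile functions, the order is $N^{-5/2}$ in every dimension, up to a factor $\sqrt{\log N}$.

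**Keywords** Stochastic optimization · Risk measures · Quadrature · Average value-at-risk · Discrepancy

**Mathematics Subject Classification** 90C15 · 41A55 · 65D32 · 11K38

## 1 Introduction

Risk-averse decision problems often take the form
$$\min_{z\in Z_{\rm ad}}\ \mathcal R(J(z))+\wp(z),\tag{1}$$
where $J(z)$ is a random cost, $\wp$ is a deterministic cost and $\mathcal R$ is a spectral risk measure [1]:
$$\mathcal R(X)=\int_{[0,1)}\mathrm{AVaR}_\beta(X)\,d\mu(\beta),\qquad \mathrm{AVaR}_\beta(X)=\frac1{1-\beta}\int_\beta^1F_X^{-1}(u)\,du.\tag{2}$$
Here $\mu$ is a probability measure on $[0,1)$. Kouri [5] solves (1) by applying a quadrature rule to the first integral in (2). The minimization formula for AVaR [11] then gives a problem with one auxiliary variable per confidence level, which is convex when the data are. His rule is optimal for the class of all increasing integrands with values in $[0,1]$, and its error on that class is of order $1/N$.

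The integrands that occur in (1) form a much smaller class. There is one for each decision, and the control problem solved in [5] has only nine decision variables. We therefore ask how many confidence levels are needed when the rule may be chosen for the given map $J$. We require accuracy at every decision, so that one rule serves all feasible sets and all costs $\wp$.

The relevant benchmark is $N^{-2}$. Since $(1-\beta)\mathrm{AVaR}_\beta(X)$ is concave in $\beta$, choosing a rule independently of $J$ is a form of polygonal approximation of a convex curve, for which this order is classical [9]. Second-order bounds are also known for the trapezoidal rule applied to smooth quantile functions [10]. We are not aware of earlier bounds for rules adapted to a decision problem.

Our results are as follows, under the two assumptions on $\mu$ in Sect. 3.

1. For costs that are Lipschitz from a $d$-dimensional cube into $L^p$, the optimal order is $N^{-2-\theta}$, with a logarithmic gap when $p=d$. Convex combinations of AVaRs attain the upper bound, and the lower bound allows arbitrary real weights (Theorems 1 and 2).
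2. Under a bound on the slopes of the quantile functions, the optimal exponent is $5/2$ for all $p$ and $d$ (Theorem 3).
3. For $p=\infty$, the lower bound holds for affine costs with finitely many scenarios. It also holds for the optimality gap of the computed decision (Theorem 4).

The closest work in method concerns the approximation of zonoids by zonotopes [3, 7, 12]. From Matoušek [7] and Siegel [12] we take the scheme of repeatedly thinning a measure by partial coloring [2, 6] while preserving local moments. Our lower bounds use the eigenvalue method of discrepancy theory [8]. What is specific to the present problem is the interplay between the monotonicity of quantile functions and their $L^p$ dependence on the decision, together with the extremal costs.

Sections 2 and 3 fix notation and assumptions. Section 4 constructs the rules, and Sect. 5 proves that their order is optimal. Sections 6 and 7 treat regular distributions and optimization, and Sect. 8 gives examples.

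## 2 Notation and terminology

Let $(\Omega,\mathcal F,\mathbb P)$ be a nonatomic probability space and let $U$ be a random variable on it that is uniform on $(0,1)$. Fix $p\in(1,\infty]$ and an integer $d\ge1$. We write $Z=[-1,1]^d$ and denote the maximum norm on $\mathbb R^d$ by $|\cdot|$. The symbol $\|\cdot\|_p$ denotes both the $L^p$ norm and the $\ell^p$ norm. The positive constants $c$ and $C$ depend only on $\mu$, $p$ and $d$, and may change from line to line. Set
$$\gamma=\Big(\frac1d-\frac1p\Big)_+,\qquad \kappa=\min\Big\{1,\frac p{2(p-1)}\Big\},\qquad\theta=\gamma\kappa\in[0,\tfrac12],$$
with $\kappa=1/2$ when $p=\infty$.

The class $\mathcal J_{p,d}$ consists of all maps $J:Z\to L^p(\Omega,\mathcal F,\mathbb P)$ with
$$\|J(z)\|_p\le1,\qquad\|J(z)-J(z')\|_p\le|z-z'|\qquad\forall\,z,z'\in Z.$$
Every Lipschitz cost on $Z$ has a positive multiple in this class. An *$N$-point rule* is a functional
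$$\mathcal R_N=\sum_{i=1}^Nw_i\,\mathrm{AVaR}_{\alpha_i}$$
with *levels* $\alpha_i\in[0,1)$ and weights $w_i\in\mathbb R$. It is *positive* if the weights are nonnegative and sum to one, in which case it is itself a spectral risk measure. We write
$$\mathrm{Err}(X)=\mathcal R(X)-\mathcal R_N(X),\qquad E(J,\mathcal R_N)=\sup_{z\in Z}|\mathrm{Err}(J(z))|.$$

## 3 Risk measures

Put $q_X=F_X^{-1}$ and $\Lambda_X(\beta)=\int_\beta^1q_X(u)\,du$. For $X=J(z)$ we abbreviate these to $q_z$ and $\Lambda_z$. With $d\sigma(\beta)=(1-\beta)^{-1}d\mu(\beta)$, we have $\mathcal R(X)=\int\Lambda_X\,d\sigma$. The optimality of the monotone coupling gives
$$\|q_X-q_Y\|_p\le\|X-Y\|_p.\tag{3}$$
Let $\delta(\beta)=\min\{\beta,1-\beta\}$. If $\|X\|_p\le1$ and $0<\beta<1$, then
$$|q_X(\beta)|\le\delta(\beta)^{-1/p},\qquad0\le\mathrm{AVaR}_\beta(X)-\mathbb E[X]\le\frac{2\,\delta(\beta)^{1-1/p}}{1-\beta}.\tag{4}$$
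The first bound follows from the monotonicity of $q_X$. For the second, apply Hölder's inequality to either side of $\int_\beta^1(q_X-\mathbb E[X])=-\int_0^\beta(q_X-\mathbb E[X])$.

The first assumption below is used for upper bounds and the second for lower bounds.

**Assumption 1** There is $\epsilon\in(0,1-1/p]$ such that $\int(1-\beta)^{-1/p-\epsilon}\,d\mu(\beta)<\infty$.

**Assumption 2** There are $c_0>0$ and an interval $I=[\beta_0,\beta_0+\ell_0]\subset(0,1)$, with $\ell_0>0$, on which $\mu$ dominates $c_0$ times Lebesgue measure.

Assumption 1 slightly strengthens the integrability condition of [5], which is the case $\epsilon=0$. In the lower bounds we only use bounded random variables, on which $\mathcal R$ is always finite.

## 4 Adapted quadrature

We construct the rule by deleting levels from a very fine rule. The tool is the partial coloring lemma of Lovett and Meka [6].

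**Lemma 1** *Let $x^0\in[-1,1]^m$. Let $v_j\in\mathbb R^m$ and $\lambda_j\ge0$ be countably many vectors and thresholds with $\sum_je^{-\lambda_j^2/16}\le m/16$. Then there is $x\in[-1,1]^m$, with at least $m/2$ coordinates equal to $\pm1$, such that*
$$|\langle x-x^0,v_j\rangle|\le\lambda_j\|v_j\|_2\qquad\forall\,j.$$

In [6] the family is finite and the coordinates are arbitrarily close to $\pm1$. The form above follows by compactness.

In the next two lemmas, $J\in\mathcal J_{p,d}$ and $D\subset(0,1)$ is a closed interval of length $\ell$ whose distance from $\{0,1\}$ is at least $\ell$. By (4), $|q_z|\le\ell^{-1/p}$ on $D$.

**Lemma 2** *Let $\sigma_0$ be a positive measure consisting of exactly $n\ge256$ atoms in $D$. There is a positive measure $\sigma_1$, supported on at most $15n/16$ of these atoms and having the same mass and first moment, such that*
$$\sup_{z\in Z}\Big|\int\Lambda_z\,d(\sigma_1-\sigma_0)\Big|\le C\,\ell^{1-1/p}\sigma_0(D)\,n^{-2-\theta}.\tag{5}$$

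*Proof* Group the atoms from left to right into $t=\lfloor n/3\rfloor\ge n/4$ consecutive triples. At most $t/4$ triples span a length greater than $4\ell/t$, and at most $t/4$ carry mass greater than $4\sigma_0(D)/t$. We leave these triples unchanged. There remain $m\ge n/8\ge32$ triples. They span disjoint intervals $I_i$ of length $|I_i|\le16\ell/n$, and each has mass at most $16\sigma_0(D)/n$.

The nonnegative measures on the $i$th triple with its present mass and first moment form a nondegenerate segment $\{\bar\sigma_i+x_i\nu_i:-1\le x_i\le1\}$. Each endpoint of the segment has at most two atoms. The signed measure $\nu_i$ annihilates affine functions and has total variation $\|\nu_i\|\le16\sigma_0(D)/n$. Let $x^0$ represent $\sigma_0$, and let $\sigma_1$ be represented by a point $x$ to be chosen. Then
$$\int\Lambda_z\,d(\sigma_1-\sigma_0)=\langle x-x^0,v(z)\rangle,\qquad v_i(z)=\int\Lambda_z\,d\nu_i=\int_{I_i}\nu_i([0,u])\,q_z(u)\,du.$$

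The function $u\mapsto\nu_i([0,u])$ has integral zero. Hence
$$|v_i(z)|\le\|\nu_i\|\,|I_i|\operatorname{osc}_{I_i}q_z,\tag{6}$$
where osc denotes oscillation. Since $q_z$ is monotone, these oscillations sum to at most $2\ell^{-1/p}$. Hölder's inequality also gives
$$|v_i(z)-v_i(z')|\le\|\nu_i\|\,|I_i|^{1-1/p}\,\|q_z-q_{z'}\|_{L^p(I_i)}.$$
Set $A=\ell^{1-1/p}\sigma_0(D)n^{-2}$. Using (3), we obtain
$$\|v(z)\|_1\le CA,\qquad\|v(z)-v(z')\|_p\le CA\,n^{1/p}|z-z'|.\tag{7}$$

If $p\le d$, then $\theta=0$. We take $x=(1,\dots,1)$, and (5) follows from the first bound in (7).

Now let $p>d$. Every vector $y$ satisfies $\|y\|_2\le\|y\|_1^{1-\kappa}\|y\|_p^\kappa$. For $p\ge2$ this is interpolation, and for $p\le2$ it reads $\|y\|_2\le\|y\|_p$. Thus
$$\|v(z)-v(z')\|_2\le CA\,\big(n^{1/p}|z-z'|\big)^\kappa.\tag{8}$$
Let $k_0=\lfloor(m/32)^{1/d}\rfloor\ge cn^{1/d}$. For $j\ge0$, divide $Z$ into $(2^jk_0)^d$ equal cubes and let $Z_j$ be the set of their centers. For $z\in Z_j$ with $j\ge1$, let $z^-\in Z_{j-1}$ be the center of the parent cube. Apply Lemma 1 to the following vectors:

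- $v(z)$ for $z\in Z_0$, with threshold $0$;
- $v(z)-v(z^-)$ for $z\in Z_j$ and $j\ge1$, with threshold $\lambda_j=4\sqrt{j(d+1)\log2}$.

The sum in the hypothesis of Lemma 1 equals
$$k_0^d+\sum_{j\ge1}(2^jk_0)^d\,2^{-j(d+1)}=2k_0^d\le m/16.$$
Every $z\in Z$ is the limit of the centers of a nested sequence of these cubes, and $v$ is continuous. Telescoping and (8) give
$$|\langle x-x^0,v(z)\rangle|\le CA\sum_{j\ge1}\lambda_j\big(n^{1/p-1/d}2^{-j}\big)^\kappa\le CA\,n^{-\theta}.$$
In both cases at least $m/2\ge n/16$ atoms disappear. □

**Lemma 3** *Let $\sigma_0$ be any finite positive measure on $D$ and let $n\ge256$. There is a positive measure $\sigma_1$ on $D$ with at most $n$ atoms, and with the same mass and first moment, that satisfies (5).*

*Proof* Divide $D$ into $n^3$ equal intervals and move the mass of each to its barycenter. The function $\Lambda_z$ is Lipschitz on $D$ with constant $\ell^{-1/p}$, so its integral changes by at most $\ell^{1-1/p}\sigma_0(D)n^{-3}$.

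Now apply Lemma 2 until at most $n$ atoms remain. Counted backward from the last step, the numbers of atoms before the steps are at least $n,\frac{16}{15}n,(\frac{16}{15})^2n,\dots$. The errors are therefore bounded by a geometric series, whose sum has the form (5). □

**Theorem 1** *Let Assumption 1 hold. For every $J\in\mathcal J_{p,d}$ and $N\ge1$ there is a positive $N$-point rule with*
$$E(J,\mathcal R_N)\le CN^{-2-\theta}.$$

*Proof* For $j\ge1$ let $\ell_j=2^{-j-1}$. The intervals $D_j^-=[\ell_j,2\ell_j)$ and $D_j^+=[1-2\ell_j,1-\ell_j)$ partition $(0,1)$. We have $\sigma(D_j^-)\le2$, and Assumption 1 gives $\mu(D_j^+)\le C\ell_j^{1/p+\epsilon}$. Hence
$$\ell_j^{1-1/p}\sigma(D_j^\pm)\le C2^{-\epsilon j}.$$

Fix $n\ge2$ and put $K=\lceil3\epsilon^{-1}\log_2n\rceil$. For $j\le K$, apply Lemma 3 to the restriction of $\sigma$ to $D_j^\pm$, allowing
$$n_j=256+\lceil n2^{-\epsilon j/6}\rceil$$
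atoms. An atom of mass $s$ at $\alpha$ gives the level $\alpha$ with weight $(1-\alpha)s$. Mass and first moment are preserved, so the weights from $D_j^\pm$ sum to $\mu(D_j^\pm)$.

Assign the remaining $\mu$-mass to the level $0$. By (4) and Assumption 1, this causes an error of at most $C2^{-\epsilon K}\le Cn^{-3}$.

The resulting rule is positive and has at most $1+2\sum_{j\le K}n_j\le Cn$ levels. Its error is at most
$$C\sum_{j\le K}2^{-\epsilon j}n_j^{-2-\theta}+Cn^{-3}\le Cn^{-2-\theta}\sum_{j\ge1}2^{-\epsilon j/2}+Cn^{-3}\le Cn^{-2-\theta}.$$
Taking $n$ proportional to $N$ proves the claim for large $N$. For bounded $N$, the rule $\mathrm{AVaR}_0$ suffices. □

*Remark 1* The choice $x=(1,\dots,1)$ in Lemma 2 is available for every $p$ and does not involve $J$. It yields one rule with error at most $CN^{-2}$ on the whole unit ball of $L^p$.

## 5 Optimality of the rate

Every AVaR acts linearly on the cone of bounded nondecreasing functions of $U$, and hence so does $\mathrm{Err}$. Given a rule, define
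$$B_\beta=\mathbb 1_{\{U>\beta\}},\qquad e(\beta)=\mathrm{Err}(B_\beta),\qquad\Delta_he(\beta)=2e(\beta)-e(\beta-h)-e(\beta+h).$$
For an odd prime $k$, let $b:\mathbb Z\to\{0,1\}$ be the indicator of the nonzero quadratic residues modulo $k$. For $k=1$, let $b\equiv1$.

**Lemma 4** *Let Assumption 2 hold, fix an $N$-point rule, and let $k$ be $1$ or an odd prime.*

(a) *If $(\beta-h,\beta+h)\subset I$ contains no level of the rule, then $\Delta_he(\beta)\ge c_0h^2$.*

(b) *Every $y\in\mathbb R^k$ satisfies $\max_{0\le r<k}\big|\sum_{j=0}^{k-1}b(j-r)y_j\big|\ge\|y\|_2/5$.*

(c) *Let $kL\ge2N$. For $0\le j<k$ and $0\le s<L$, let $\beta_{j,s}$ be the centers of pairwise disjoint open subintervals of $I$ of length $2h$. Then there are $0\le s<L$ and $0\le r<k$ such that*
$$\Big|\sum_{j=0}^{k-1}b(j-r)\,\Delta_he(\beta_{j,s})\Big|\ge c\,h^2\sqrt k.$$

*Proof* We have $\mathrm{AVaR}_\alpha(B_\beta)=1-(\beta-\alpha)_+/(1-\alpha)$. In case (a), the rule therefore contributes nothing to the second difference, and
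$$\Delta_he(\beta)=\int(h-|\beta-\alpha|)_+\,d\sigma(\alpha)\ge c_0h^2.$$

Part (b) is trivial for $k=1$. For an odd prime, the circulant matrix $(b(j-r))$ has eigenvalues $(k-1)/2$ and $(-1\pm G)/2$. Here $G$ is the quadratic Gauss sum, and $|G|=\sqrt k$. The matrix is normal, so its singular values are at least $(\sqrt k-1)/2\ge\sqrt k/5$. This implies (b).

In (c), at least half of the intervals contain no level. For some $s$, at least $k/2$ of the intervals with that index contain no level. Apply (a) and (b) to $y_j=\Delta_he(\beta_{j,s})$. □

*Remark 2* By Lemma 4(a), every $N$-point rule has error at least $cN^{-2}$ on some $B_\beta$. Together with Remark 1, this shows that the optimal order for rules independent of $J$ is $N^{-2}$.

To defeat an adapted rule, we must fit all the test variables into a single Lipschitz family. The next lemma says where to put them.

**Lemma 5** *Let $M\ge2$. Put $T=1$ if $p\ne d$ and $T=\log M$ if $p=d$. There are points $z_u\in Z$, $0\le u<3M$, with*
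$$|z_u-z_{u'}|\ge c\,T^{-1}M^{-\gamma-1/p}\,|u-u'|^{1/p}\qquad(u\ne u').$$

*Proof* Let $n$ be minimal with $2^{dn}\ge3M$. Write $u$ in base $2^d$, and regard its digits as vectors $\omega_l(u)\in\{0,1\}^d$ for $0\le l<n$. Define
$$g_l=M^{-\gamma-1/p}2^{dl/p},\qquad S_0=0,\qquad S_{l+1}=2S_l+g_l,\qquad\tilde z_u=\sum_{l<n}(S_l+g_l)\,\omega_l(u).$$
The digits below $l$ contribute a point of $[0,S_l]^d$. Thus, if $l$ is the highest digit in which $u$ and $u'$ differ, then $|\tilde z_u-\tilde z_{u'}|\ge g_l$, whereas $|u-u'|<2^{d(l+1)}$.

All the points lie in $[0,S_n]^d$. Since $\gamma+1/p=1/\min\{p,d\}$ and $2^n\le CM^{1/d}$,
$$S_n=M^{-\gamma-1/p}\,2^{n-1}\sum_{l<n}2^{l(d/p-1)}\le CT.$$
Take $z_u=\tilde z_u/S_n$. □

We also use the extension theorem of [4]. It states that a Lipschitz map from a subset of a $d$-dimensional normed space into a Banach space extends to the whole space, with its Lipschitz constant multiplied by at most an absolute constant times $d$.

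**Theorem 2** *Let Assumption 2 hold. For every $N\ge2$ there is $J\in\mathcal J_{p,d}$ such that every $N$-point rule satisfies*
$$E(J,\mathcal R_N)\ge\begin{cases}cN^{-2-\theta},&p\ne d,\\ cN^{-2}/\log N,&p=d.\end{cases}$$

*Proof* It suffices to consider large $N$. If $p>\max\{d,2\}$, let $k$ be an odd prime between $\frac12(2N)^{2\theta}$ and $(2N)^{2\theta}$. Otherwise let $k=1$. Put
$$L=\lceil2N/k\rceil,\qquad M=kL\in[2N,4N],\qquad h=\frac{\ell_0}{2M},\qquad a=M^{-\gamma}k^{-1/p}.$$
In the first case $\gamma=2\theta(1-1/p)$, and in the second $\gamma=\theta$. In both cases it follows that
$$ka\le1,\qquad a\sqrt k\ge cN^{-\theta}.\tag{9}$$

Let $\beta_{j,s}=\beta_0+(2(jL+s)+1)h$. For $0\le s<L$, $0\le r<k$ and $\iota\in\{-1,0,1\}$, define
$$X_{s,r,\iota}=a\sum_{j=0}^{k-1}B_{\beta_{j,s}+\iota h\,b(j-r)}.$$
These variables take values in $[0,1]$. By linearity,
$$2\,\mathrm{Err}(X_{s,r,0})-\mathrm{Err}(X_{s,r,1})-\mathrm{Err}(X_{s,r,-1})=a\sum_jb(j-r)\,\Delta_he(\beta_{j,s}).\tag{10}$$
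By Lemma 4(c) and (9), every $N$-point rule has error at least $cN^{-2-\theta}$ on one of them.

It remains to place these variables in one cost. Label them $X_u$, where $u=3(sk+r)+\iota+1$. The $j$th jump of each variable lies in $[\beta_0+2jLh,\ \beta_0+2(j+1)Lh]$. Two of the variables therefore differ by at most $a$, and they differ only on an event of probability at most $2hk(|s-s'|+1)$. Since $|s-s'|\le|u-u'|$, for $u\ne u'$ we get
$$\|X_u-X_{u'}\|_p\le a\Big(\frac{2|u-u'|}{L}\Big)^{1/p}\le2M^{-\gamma-1/p}|u-u'|^{1/p}.$$
By Lemma 5, the map $z_u\mapsto X_u$ has Lipschitz constant at most $CT$. Extend it to $Z$. The extension has Lipschitz constant and norm at most $CT$, so dividing it by $CT$ gives a member of $\mathcal J_{p,d}$. Positive homogeneity of $\mathrm{Err}$ completes the proof. □

## 6 Regular distributions

The extremal costs above have gaps in their distributions. If gaps are excluded quantitatively, the exponent no longer depends on the dimension. Let $\mathcal J^{\rm reg}_{p,d}$ consist of those $J\in\mathcal J_{p,d}$ for which each $q_z$ is locally Lipschitz on $(0,1)$ and
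$$q_z'(\beta)\le\delta(\beta)^{-1-1/p}\quad\text{for almost every }\beta.\tag{11}$$

**Theorem 3** *Let $N\ge2$. Under Assumption 1, every $J\in\mathcal J^{\rm reg}_{p,d}$ admits a positive $N$-point rule with*
$$E(J,\mathcal R_N)\le CN^{-5/2}\sqrt{\log N}.$$
*Under Assumption 2, there is $J\in\mathcal J^{\rm reg}_{p,d}$ for which every $N$-point rule has $E(J,\mathcal R_N)\ge cN^{-5/2}$.*

*Proof* We return to the proof of Lemma 2. By (11), $\operatorname{osc}_{I_i}q_z\le C\ell^{-1/p}/n$. Hence (6) gives $\|v(z)\|_2\le CAn^{-1/2}$.

Take an $n^{-3}$-net of $Z$ with at most $Cn^{3d}$ points. Apply Lemma 1 to the vectors $v(z)$ at these points, with the common threshold $C\sqrt{\log n}$. By (7),
$$\|v(z)-v(z')\|_1\le CAn^2|z-z'|,$$
so passing from the net to all of $Z$ costs at most $CA/n$. Thus Lemma 2 holds with $\rho(n)=n^{-5/2}\sqrt{\log n}$ in place of $n^{-2-\theta}$.

The proofs of Lemma 3 and Theorem 1 carry over, because
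$$\sum_{i\ge0}\rho\big((16/15)^in\big)\le C\rho(n),\qquad\rho(n_j)\le C2^{\epsilon j/2}\rho(n).$$
This proves the upper bound.

For the lower bound, take a prime $k\in[4N,8N]$. Put $h=\ell_0/(2k+2)$ and $\zeta_j=\beta_0+(2j+2)h$ for $0\le j<k$. Define
$$\bar B_\beta=\frac1{2h}\int_{-h}^hB_{\beta+t}\,dt,\qquad X_{r,\iota}=\frac1k\sum_{j=0}^{k-1}\bar B_{\zeta_j+\iota h\,b(j-r)},$$
where $0\le r<k$ and $\iota\in\{-1,0,1\}$.

Each point of $(0,1)$ lies in at most two of the intervals $(\zeta_j-2h,\zeta_j+2h)\subset I$. Consequently, the $X_{r,\iota}$ are nondecreasing functions of $U$ with values in $[0,1]$ and slope at most $4/\ell_0$. Any two of them differ by at most $2/k$. Place these $3k$ variables at equally spaced values of $z_1\in[-1,1]$ and interpolate linearly. After division by a constant, this defines $J\in\mathcal J^{\rm reg}_{p,d}$.

Identity (10) holds for these variables with $a=1/k$ and with $\Delta_he(\beta_{j,s})$ replaced by
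$$y_j=\frac1{2h}\int_{-h}^h\Delta_he(\zeta_j+t)\,dt.$$
At least $k-2N\ge k/2$ of the intervals contain no level, and for these $y_j\ge c_0h^2$ by Lemma 4(a). Lemma 4(b) now gives an error of at least $ch^2k^{-1/2}\ge cN^{-5/2}$. □

## 7 Optimization

Let $Z_{\rm ad}\subseteq Z$ and let $\wp$ be any real-valued function on it. Suppose $z_N$ minimizes $\mathcal R_N\circ J+\wp$ over $Z_{\rm ad}$. Its *optimality gap* is
$$\mathcal R(J(z_N))+\wp(z_N)-\inf_{z\in Z_{\rm ad}}\{\mathcal R(J(z))+\wp(z)\},$$
which is at most $2E(J,\mathcal R_N)$. Theorems 1 and 3 therefore bound the gap for all choices of $Z_{\rm ad}$ and $\wp$ at once.

The costs in Theorem 2 need not be convex, and one might expect convex problems to require fewer levels. For $p=\infty$ they do not, even when (1) is a linear program.

**Theorem 4** *Let $p=\infty$ and let Assumption 2 hold. For every $N\ge1$ there is an affine $J\in\mathcal J_{\infty,d}$, with at most $CN^{1/d}$ scenarios, such that every $N$-point rule satisfies*
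$$E(J,\mathcal R_N)\ge cN^{-2-1/(2d)}.$$
*Moreover, for each such rule there are a segment $Z_{\rm ad}\subset Z$ and a linear function $\wp$ for which $z_N$ is unique and has optimality gap at least $cN^{-2-1/(2d)}$.*

*Proof* Choose an odd prime $k\le CN^{1/d}$ with $k^d\ge2N$, and put $h=\ell_0/(11k^d)$. Write $t_i=kz_i$ for $i\le d$, and set $t_{d+1}=0$. We define $J$ by listing its scenarios, omitting those of probability zero.

| Family | Indices | Value of $kJ(z)$ | Probability |
|---|---|---|---|
| 1 | $0\le j<k$ | $j$ | $h$ |
| 2 | $-k\le j<k$ | $j+t_1$ | $b(j)h$ |
| 3 | $-k\le j<k$ | $j+\frac12+t_1$ | $(1-b(j))h$ |
| 4 | $0\le j<2k$ | $j+\frac14-t_1$ | $h$ |
| 5 | $0\le j<2k$, $\ 2\le i\le d+1$ | $j+\frac34-t_i$ | $2k^{i-2}h$ |

The total probability in the table is at most $(5k+6k^d)h\le\ell_0$. Add a scenario with $kJ=-4k$ and probability $\beta_0$, and a scenario with $kJ=4k$ carrying the remaining probability. Then $J$ is affine and $J/4\in\mathcal J_{\infty,d}$, so it suffices to prove the bounds for $J$.

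Fix $r,s_2,\dots,s_d\in\{0,\dots,k-1\}$ and set
$$s=\sum_{i=2}^ds_ik^{i-2}\in\{0,\dots,k^{d-1}-1\}.$$
Consider the decisions $z(\eta)$ given by $t=(r+\eta,s_2,\dots,s_d)$ with $|\eta|\le1/8$. For $|\eta|<1/8$, the order of the scenarios changes only at $\eta=0$. There, scenario $j-r$ of family 2, if present, passes scenario $j$ of family 1.

At $\eta=0$ and for $0\le j<k$, we compute the probability that $kJ<j$. The contributions are:

- $jh$ from family 1;
- $(j-r+k)h$ from families 2 and 3 together;
- $(j+r)h$ from family 4;
- $2h\big(s+j\sum_{i=0}^{d-1}k^i\big)$ from family 5.

Including the lowest scenario, the total is
$$P_{j,s}=\beta_0+h(k+jW+2s),\qquad W=3+2\sum_{i=0}^{d-1}k^i.$$
This does not depend on $r$, which is the purpose of families 3 and 4. Since $W>2k^{d-1}$, the $k^d$ intervals $(P_{j,s},P_{j,s}+2h)$ are pairwise disjoint. They lie in $I$, because for a suitable $r$ each is occupied by two scenarios from the table. Let $\beta_{j,s}=P_{j,s}+h$ be their centers.

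A scenario of value $x$ that occupies the quantile interval $(\alpha,\alpha')$ contributes $x(e(\alpha)-e(\alpha'))$ to $\mathrm{Err}$. Hence $\varphi(\eta)=\mathrm{Err}(J(z(\eta)))$ is continuous, and it is affine on each of $[-1/8,0]$ and $[0,1/8]$.

When $b(j-r)=1$, the corresponding scenario of family 2 moves from $(\beta_{j,s}-h,\beta_{j,s})$ to $(\beta_{j,s},\beta_{j,s}+h)$ as $\eta$ passes zero. Its value has slope $1/k$ in $\eta$. The scenario it passes has constant value, and all other scenarios keep their quantile intervals. Therefore
$$\varphi(\tfrac18)-2\varphi(0)+\varphi(-\tfrac18)=\frac1{8k}\sum_{j=0}^{k-1}b(j-r)\,\Delta_he(\beta_{j,s}).$$
Apply Lemma 4(c) with $L=k^{d-1}$. For suitable $r$ and $s$, the increment of $\varphi$ on one of the two half-intervals has absolute value
$$\Gamma\ge ch^2k^{-1/2}\ge cN^{-2-1/(2d)}.$$
Thus $E(J,\mathcal R_N)\ge\Gamma/2$.

Let $Z_{\rm ad}$ be the segment corresponding to that half-interval. Both $\mathcal R\circ J$ and $\mathcal R_N\circ J$ are affine on it, and their increments differ by $\Gamma$. Choose a linear $\wp$ whose increment is minus the average of these two increments. The true and approximate objectives then have opposite increments of absolute value $\Gamma/2$. The unique approximate minimizer is the wrong endpoint, and its optimality gap is $\Gamma/2$. □

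## 8 Examples

### 8.1 Mixing measures

A beta distribution with shape parameters $(p_1,p_2)$ always satisfies Assumption 2. It satisfies Assumption 1 exactly when $p_2>1/p$. The uniform distribution on $[\alpha,1)$, which defines the risk measure of the superquantile quadrangle, satisfies both assumptions for every $p>1$. For these measures, Theorems 1 and 2 give the following exponents $2+\theta$.

| | $p=2$ | $p=4$ | $p=\infty$ |
|---|---|---|---|
| $d=1$ | $5/2$ | $5/2$ | $5/2$ |
| $d=2$ | $2$ | $13/6$ | $9/4$ |
| $d=3$ | $2$ | $37/18$ | $13/6$ |

The contaminant mitigation problem in [5] has $d=9$ and $(p_1,p_2)=(5,2)$. Its cost is Lipschitz into $L^p$ for every finite $p$. It therefore admits positive rules with error $O(N^{-s})$ for every $s<2+1/18$.

### 8.2 Portfolio selection

The losses of fully invested long portfolios in $d+1$ assets depend affinely on $d$ variables. Conversely, every affine cost on $Z$ arises in this way from a simplex containing $Z$. Suppose the asset losses are bounded by one and both assumptions hold with $p=\infty$. By Theorems 1 and 4, uniform accuracy $\varepsilon$ then requires, in the worst case, a number of levels of exact order
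$$\varepsilon^{-2d/(4d+1)}.$$

Suppose instead that the asset losses have a log-concave joint distribution. Each nonconstant portfolio loss then has a log-concave density $f$, so $f\circ q$ is concave and $q'(\beta)\le1/(\delta(\beta)\sup f)$. Moreover, $1/\sup f$ is at most $\sqrt{12}$ times the standard deviation. A positive multiple of the cost thus belongs to $\mathcal J^{\rm reg}_{p,d}$ for each finite $p$. If Assumption 1 holds for one such $p$, Theorem 3 gives error $O(N^{-5/2}\sqrt{\log N})$ for any fixed number of assets.

## 9 Conclusions

Under Assumptions 1 and 2, we have found the optimal exponent for quadrature of a spectral risk measure adapted to a Lipschitz cost with $d$ decision variables. It exceeds the exponent $2$ of cost-independent rules exactly when $p>d$, and it equals $5/2$ under the slope condition (11). For $p=\infty$, linear programs already exhibit the worst case.

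Logarithmic gaps remain at $p=d$ and in Theorem 3. For finite $p$, we do not know whether convex or affine costs admit a better exponent than general Lipschitz costs. Our constants depend on $d$, and our extremal costs depend on $N$. Finally, the rules use the distributions of $J(z)$ throughout the cube, and we have not studied the cost of computing them.

## References

1. Acerbi, C.: Spectral measures of risk: a coherent representation of subjective risk aversion. J. Bank. Finance **26**, 1505–1518 (2002)
2. Beck, J.: Roth's estimate of the discrepancy of integer sequences is nearly sharp. Combinatorica **1**, 319–325 (1981)
3. Bourgain, J., Lindenstrauss, J.: Distribution of points on spheres and approximation by zonotopes. Israel J. Math. **64**, 25–31 (1988)
4. Johnson, W.B., Lindenstrauss, J., Schechtman, G.: Extensions of Lipschitz maps into Banach spaces. Israel J. Math. **54**, 129–138 (1986)
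5. Kouri, D.P.: Spectral risk measures: the risk quadrangle and optimal approximation. Math. Program. **174**, 525–552 (2019)
6. Lovett, S., Meka, R.: Constructive discrepancy minimization by walking on the edges. SIAM J. Comput. **44**, 1573–1582 (2015)
7. Matoušek, J.: Improved upper bounds for approximation by zonotopes. Acta Math. **177**, 55–73 (1996)
8. Matoušek, J.: Geometric Discrepancy: An Illustrated Guide. Springer, Berlin (1999)
9. McClure, D.E., Vitale, R.A.: Polygonal approximation of plane convex bodies. J. Math. Anal. Appl. **51**, 326–358 (1975)
10. Pandey, A.K., Prashanth, L.A., Bhat, S.P.: Estimation of spectral risk measures. Proc. AAAI Conf. Artif. Intell. **35**(13) (2021)
11. Rockafellar, R.T., Uryasev, S.: Conditional value-at-risk for general loss distributions. J. Bank. Finance **26**, 1443–1471 (2002)
12. Siegel, J.W.: Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285 (2023)
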